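# The Price of Equal SNR in Graph-Aware Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth signal on a large graph keeps nearly all of its power in a few graph frequencies. Graph-aware diffusion (GAD) with Mode-Adaptive SNR Scheduling (MASS) holds all $n$ frequencies at one signal-to-noise ratio (SNR), including those of negligible power. We ask whether the negligible frequencies affect the cost of sampling to a fixed Wasserstein accuracy, and find that they can dominate it. On every connected graph, for filtered white noise with skewed, strongly log-concave innovations, DDIM and DDPM with the exact denoiser need order $\sqrt{np_0}$ steps under MASS, where $p_0$ is the share of power at the lowest frequency. The bound holds for every time grid, and DDPM attains it. We then determine the trade-off for arbitrary samplers with a polynomially accurate denoiser. If $K$ frequencies carry the power and the SNRs may differ by a factor $\rho$, the worst-case number of denoiser evaluations is $\sqrt{K+n/\rho}$, up to an arbitrarily small power of $n$ and a constant factor in the accuracy. A cost independent of the graph size therefore requires an SNR imbalance nearly linear in $n$. Raising the power floor of MASS provides it.

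## 1 Introduction

A diffusion model turns noise into a sample by calling a denoiser at a sequence of noise levels [3], [4]. For signals on a graph, GAD [1], [2] takes a noisy heat equation as the forward process. Its invariant law is a Gaussian Markov random field (GMRF), and each graph frequency passes through its own scalar Gaussian channel.

When all frequencies share one diffusion rate, their SNRs drift apart exponentially. K B et al. [1] remove this spectral imbalance with MASS. For the optimal linear denoiser, MASS reduces the stiffness of the reverse SDE from linear to logarithmic in the condition number of the shifted Laplacian. It also makes every frequency informative at the same time.

The last property raises a question about large graphs. Refining the graph under a smooth field adds many frequencies and almost no power. These frequencies are irrelevant to the Wasserstein error, and a linear denoiser treats each of them separately. *Does keeping them informative cost any reverse steps?*

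It does, once the denoiser is nonlinear. At equal SNR, a weak frequency has as much influence on the posterior as a strong one. A discrete solver loses a little variance at each frequency, and a nonlinear denoiser can add these losses coherently at the lowest one. Our contributions are the following.

- **C1 Size-independent sampling** (Section 3). With a shared rate, or with MASS and a suitable power floor, the number of steps depends only on the frequencies that carry the power.
- **C2 A square-root law for MASS** (Section 4). With the exact denoiser, on any graph and any time grid, DDIM and DDPM need order $\sqrt{np_0}$ steps on a standard stationary model. On the path graph, the exact denoiser produces diverging samples where the linear one produces accurate samples (Section 6).
- **C3 The imbalance–evaluation trade-off** (Section 5). Over all samplers and all schedules whose SNRs differ by at most a factor $\rho$, the optimal number of evaluations is essentially $\sqrt{K+n/\rho}$.

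## 2 Context and Background

### 2.1 Related Work

Equal-SNR forward processes were proposed for images in [5], and related graph constructions appear in [6], [7]. In function space, dimension-independent guarantees are known when the data have a density with respect to the Gaussian noise or lie in a Cameron–Martin ball [8], [9]. Chen and Vanden-Eijnden [9] also observe numerically that spectrum-matched noise can fail on non-Gaussian fields. Theorem 1 proves a failure at the coarsest scale, for data whose continuum limit can be Gaussian.

For isotropic noise, the number of steps is bounded by information-theoretic quantities that need not grow with the dimension [10], [11]. Samplers that discard weak directions are studied in [12]. Proposition 1 adapts the argument of [10], [11] to frequency-wise SNRs and serves as our baseline.

The known lower bounds ask for accuracy in all coordinates. Those for specific solvers on Gaussian data [13], [14] concern the KL divergence or the unnormalized Wasserstein distance. For arbitrary samplers, Xun and Price [15] prove that $\widetilde\Omega(\sqrt n)$ evaluations are necessary, and Chen et al. [16] prove that $\widetilde O(\sqrt n)$ suffice. The hard instances of [15] spread their power over all coordinates. Our lower bounds hold even when one frequency carries most of the power, and Theorem 2 gives the dependence on the schedule (Table 1).

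**Table 1.** Positioning of lower bounds on the number of denoiser evaluations.

| Result | Sampler | Schedule | Accuracy required in | Bound |
|---|---|---|---|---|
| [13], [14] | fixed solver | isotropic | all coordinates | $\sqrt n$ |
| [15], [16] | any | isotropic | all coordinates | $\widetilde\Theta(\sqrt n)$ |
| Theorem 1 | DDIM to DDPM | MASS | dominant frequencies | $\sqrt{np_0}$ |
| Theorem 2 | any | any of spread at most $\rho$ | dominant frequencies | $n^{-\eta}\sqrt{K+n/\rho}$ |

Several tools are borrowed. The random code of hidden size is due to [15], and we analyze it by the importance-sampling heuristic made rigorous in [17]. Hiding a law behind Gauss–Hermite quadrature follows [18]. The convexity of the denoiser is a one-site inequality of GHS type [19], and propagating convexity through a discrete scheme is the method of [20].

### 2.2 Preliminaries

**Graph signals.** Consider a connected undirected graph on $n$ nodes. Its Laplacian has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and a fixed orthonormal eigenbasis $V=[v_0,\dots,v_{n-1}]$, with $v_0=\mathbf 1/\sqrt n$.

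**Assumption 1 (Low-pass stationary data).** The clean signal $x_0$ is centered and has covariance $P=V\operatorname{diag}(p)V^\top$, where $p_0\ge\dots\ge p_{n-1}>0$ and $\sum_kp_k=1$.

This assumption is in force throughout. We write $z_k=v_k^\top x_0/\sqrt{p_k}$ for the normalized Fourier coefficients. For $\epsilon\in(0,1)$, the *bandwidth* is
$$K_\epsilon=\min\Big\{K:\sum_{k\ge K}p_k\le\epsilon^2\Big\}.$$

**Forward process.** GAD has prior powers $q_k=\sigma^2/(\lambda_k+\gamma)$. Given integrated rates $\bar c_{t,k}$, it multiplies the $k$th coefficient by $a_{t,k}=e^{-(\lambda_k+\gamma)\bar c_{t,k}}$ and adds Gaussian noise of variance $q_k(1-a_{t,k}^2)$. After division by the noise standard deviation, the observation is
$$y_{t,k}=\sqrt{s_{t,k}}\,z_k+\xi_k,\qquad \xi\sim\mathcal N(0,I),\tag{1}$$
where $s_{t,k}$ is the SNR.

A *schedule* is a family of continuous functions $t\mapsto s_{t,k}$ on $(0,\infty)$, each strictly decreasing from $\infty$ to $0$. Every schedule arises from suitable integrated rates, with the same GMRF prior. The shared rate and MASS are, respectively,
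$$s_{t,k}=\frac{p_k/q_k}{e^{2\sigma^2\bar c_t/q_k}-1},\qquad s_{t,k}=r_t\min\{1,p_k/p_{\min}\}.\tag{2}$$
The floor $p_{\min}$ is introduced in [1] as a numerical safeguard. Unless we mention it, it is inactive, so that $s_{t,k}=r_t$.

**Denoisers.** A denoiser $F_t(y)$ estimates $z$ from (1). We denote the posterior mean by $m_t$. The optimal linear denoiser is $m^{\rm lin}_{t,k}(y)=\sqrt{s_{t,k}}\,y_k/(1+s_{t,k})$, and its mean squared error on $x_0$ is $\mathcal B_t=\sum_kp_k/(1+s_{t,k})$. We call $F$ *$\omega$-accurate* if $\mathbb E\|F_t(y_t)-m_t(y_t)\|^2\le\omega$ for all $t$.

**Samplers.** For a grid $t_1>\dots>t_N$, put $\varsigma_i=s_{t_i}^{-1/2}$ and $\varsigma_{N+1}=0$. With coordinatewise operations and independent standard Gaussian vectors $\xi_i$, set $\hat u_1=\varsigma_1\xi_0$ and
$$\hat u_{i+1}=\theta_i\hat u_i+(1-\theta_i)F_{t_i}(\hat u_i/\varsigma_i)+d_i\xi_i,\qquad \theta_i=\Big(\frac{\varsigma_{i+1}}{\varsigma_i}\Big)^{\chi},\quad d_i^2=\varsigma_{i+1}^2-\theta_i^2\varsigma_i^2.\tag{3}$$
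The output is $\hat x=\sum_k\sqrt{p_k}\,\hat u_{N+1,k}v_k$. The parameter $\chi\in[1,2]$ interpolates between DDIM ($\chi=1$) and DDPM ($\chi=2$).

**Sampling error.** We use the truncated Wasserstein distance
$$\mathcal W=\inf\mathbb E\min\{1,\|\hat x-x_0\|\},$$
with the infimum over couplings. Since $\mathbb E\|x_0\|^2=1$, this is a relative error. Lower bounds on $\mathcal W$ also apply to $W_1$, $W_2$ and total variation.

## 3 Size-Independent Sampling

We first show that weak frequencies cost nothing when they are kept at low SNR. The proof is in Appendix A.

**Proposition 1 (Steps set by the bandwidth).** Let $\epsilon\in(0,1)$ and $K=K_\epsilon$. Use either

- the shared rate, with $b=K/\epsilon^2+1/(2q_{K-1})$, or
- MASS with floor $p_{\min}=\epsilon^2/K$, with $b=4K/\epsilon^2$.

For every $N\ge b/\epsilon^2$ there is a grid on which DDPM, with any $(\epsilon^2/b)$-accurate denoiser, attains $\mathcal W\le3\epsilon$.

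Only second moments of the data are used. Neither $n$ nor the largest eigenvalue appears, so the stiffness of the shared rate does not limit this sampler.

## 4 A Square-Root Law for MASS

We now give MASS the exact denoiser and the usual generative model of a stationary graph process, namely filtered white noise [21]. Proofs are in Appendix B.

**Assumption 2 (Skewed innovations).** The signal is $x_0=P^{1/2}w$. The entries of $w$ are i.i.d. with mean zero, unit variance and density $e^{-\phi}$, where $\phi\in C^2$. The function $\phi''$ is monotone and nonconstant, and $0<\alpha\le\phi''\le\beta<\infty$.

For an example, standardize a density whose potential has second derivative $1+a\tanh w$, with $0<a<1$. Small $a$ makes it arbitrarily close to Gaussian.

**Theorem 1 (Steps under MASS).** Let Assumption 2 hold, and run (3) under MASS with $F=m$ and any $\chi\in[1,2]$.

(a) For every $S\ge1$ there is $c_S>0$ such that every grid containing an SNR in $[S^{-2},S^2]$ satisfies
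$$\|\mathbb E\hat x\|\ge c_S\,\frac{\sqrt{np_0}}{N}.$$

(b) There is $c>0$ such that every grid with $N\le\sqrt{np_0}$ has $\mathcal W\ge c$.

(c) For every $\epsilon>0$, DDPM attains $\mathcal W\le\epsilon$ on a grid with $N\le C_\epsilon\sqrt{np_0}$.

The constants depend only on $\phi$ and their subscripts.

Under MASS, the sampler splits into $n$ independent scalar samplers, one per innovation. The scalar denoiser is convex, or concave for the opposite skew. Each reverse step replaces a random variable by its conditional mean, so Jensen's inequality moves the mean in the same direction at every step. No grid can cancel these errors, which total at least $c_S/N$. They are identical at all nodes and therefore fall entirely on $v_0$, with a gain of $\sqrt n$.

The effect needs both non-Gaussian data and a concentrated spectrum. The synthetic experiments of [1] use Gaussian data and do not encounter it.

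## 5 The Imbalance–Evaluation Trade-off

The error in Theorem 1 is a shift. One could remove it by recentering, or reduce it with a higher-order solver. This section shows that no modification of the sampler works for all data, and it quantifies the imbalance that does. Proofs are in Appendix C.

**Definition 1 (Spread).** The spread of a schedule is $\sup_t\max_ks_{t,k}/\min_ks_{t,k}$.

This is the measure of imbalance in [1], maximized over time. MASS has spread one.

**Definition 2 (General sampler).** Fix $A\ge1$. A general sampler is a randomized algorithm that knows the graph, the power spectrum and the schedule, and makes at most $N$ adaptive evaluations $(t,y)\mapsto F_t(y)$. It *reaches error $\epsilon$* if $\mathcal W\le\epsilon$ for every data law that satisfies Assumption 1 and $\max_k\mathbb Ee^{|z_k|}\le7$, and for every $n^{-A}$-accurate denoiser.

**Theorem 2 (Trade-off).** Let $\eta\in(0,1)$ and $A\ge1$. There is $c=c(\eta,A)>0$ such that the following holds for all $\epsilon\in(0,1)$, all $n\ge n_0(\eta,A,\epsilon)$, every graph and power spectrum, and every $\rho\in[1,\infty]$.

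(a) Under any schedule of spread at most $\rho$, a general sampler that reaches error $c\epsilon$ has
$$N\ge\Big\lfloor n^{-\eta}\sqrt{K_\epsilon+n/\rho}\Big\rfloor .$$

(b) Under some schedule of spread at most $\rho$, a general sampler reaches error $3\epsilon$ with
$$N\le C_{A,\epsilon}\,(\log n)^7\sqrt{K_\epsilon+n/\rho}.$$

Part (a) is the main content. Part (b) is a reduction to the sampler of [16], and no other statement here depends on that preprint.

At $\rho=1$, the cost is nearly $\sqrt n$ regardless of the bandwidth. Equal SNRs thus make a low-pass signal as hard to generate as a white one. The proof shows that this already holds for the one-dimensional law of $z_0$. In particular, a sampler cannot avoid the weak frequencies by feeding them zeros or noise.

For bounded bandwidth, the cost falls as $\sqrt{n/\rho}$. A subpolynomial cost at every fixed accuracy requires $\rho\ge n^{1-o(1)}$.

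## 6 Worked Example

Take the path graph with $\gamma=n^{-2}$, choose $\sigma$ so that $\sum_kq_k=1$, and let $p_k=q_k$. The data then have exactly the covariance of the prior. Since $n^2\lambda_k\in[4k^2,\pi^2k^2]$,
$$p_0>\tfrac23,\qquad \sum_{k\ge K}p_k\le\frac1{2K},\qquad \frac1{q_k}\le\tfrac32(1+\pi^2k^2).$$
Proposition 1 therefore needs $O(\epsilon^{-6})$ steps for every $n$.

**Table 2.** The path graph at a small fixed accuracy, under Assumption 2.

| Schedule | Stiffness with $m^{\rm lin}$ [1] | DDPM steps with $m$ |
|---|---|---|
| Shared rate | $\Omega(n^2)$ | $O(1)$ |
| MASS | $O(1)$ | $\Theta(\sqrt n)$ |
| MASS with floor $\epsilon^2/K_\epsilon$ | $O(\log n)$ | $O(1)$ |

The stiffness column uses the bounds and endpoint conditions of [1]. The MASS bound applies to the floored schedule because all of its log-SNRs have the same time derivative. Stiffness and step count rank the first two schedules in opposite orders.

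**Corollary 1 (The better denoiser gives worse samples).** In this example, let Assumption 2 hold and use MASS. For every $\epsilon>0$ there is a DDPM grid, independent of $n$, such that $\limsup_n\mathcal W\le\epsilon$ with $F=m^{\rm lin}$, whereas $\|\mathbb E\hat x\|\to\infty$ and $\mathcal W\to1$ with $F=m$.

This does not contradict the stiffness theorem of [1], which assumes that the attenuated Jacobian of the denoiser is bounded independently of the graph. The posterior mean violates that assumption here.

To see this, let $m_\varsigma$ be the scalar denoiser and $u_j=w_j+\varsigma\xi_j$. The $(0,k)$ entry of the attenuated Jacobian is $\sqrt{p_0/(np_k)}\sum_jm_\varsigma'(u_j)v_k(j)$. Summing second moments over $k\ge1$ gives at least $2n(n-1)\operatorname{Var}m'_\varsigma(u_1)$, and this variance is positive by Lemma 2 below.

## 7 Conclusion

Frequencies of negligible power cost denoiser evaluations whenever they are kept informative. For low-pass data, spectral imbalance is what allows the cost to depend on the bandwidth alone, and $\sqrt{K+n/\rho}$ describes the trade-off. The power floor of MASS is therefore a design parameter. At the level $\epsilon^2/K_\epsilon$, it gives a size-independent step count and retains the GMRF prior.

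Our error measure deliberately discounts weak frequencies, so the results do not argue against equal SNRs when those frequencies are the object of interest. Theorem 1 covers first-order samplers, and Theorem 2 uses a slightly inexact denoiser. Removing the factor $n^{-\eta}$ remains open.

## Appendix A Proofs for Size-Independent Sampling

Each appendix states its lemmas before using them. The lemmas are proved in Appendix D.

**Lemma 1 (DDPM error).** Put $s_{t_0}=0$. Suppose that $s_{t_{i+1},k}-s_{t_i,k}\le b_k/N$ for $0\le i<N$ and all $k$, and that $\sum_kb_k\le b$. Then DDPM with an $\omega$-accurate denoiser satisfies
$$\mathcal W\le\sqrt{\mathcal B_{t_N}+\omega}+\tfrac12\sqrt{b\,(1/N+\omega)}.$$

**Proof of Proposition 1.** It suffices to give a grid as in Lemma 1 with $\mathcal B_{t_N}\le2\epsilon^2$. Since $b\ge1$, the error is then at most $(\sqrt3+1/\sqrt2)\epsilon<3\epsilon$.

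For the shared rate, put $\tau=1/(2\sigma^2\bar c_t)$ and $x=1/(q_k\tau)$. Then $s_{t,k}=p_k\tau x/(e^x-1)$, so
$$\frac{ds_{t,k}}{d\tau}=p_k\frac{(x/2)^2}{\sinh^2(x/2)}\le p_k,\qquad s_{t,k}\ge p_k\Big(\tau-\frac1{2q_k}\Big).$$
Take $\tau_i=ib/N$ and $b_k=bp_k$. For $k<K$ we get $s_{t_N,k}\ge p_kK/\epsilon^2$, so these frequencies contribute at most $\epsilon^2$ to $\mathcal B_{t_N}$. The others contribute at most their power, which is at most $\epsilon^2$.

For floored MASS, take $r_{t_i}=2i/(\epsilon^2N)$ and $b_k=2\epsilon^{-2}\min\{1,p_k/p_{\min}\}$. Then $\sum_kb_k\le2\epsilon^{-2}(K+\epsilon^2/p_{\min})=b$, and
$$\mathcal B_{t_N}\le\frac{\epsilon^2}2\sum_{k<K}(p_k+p_{\min})+\epsilon^2\le2\epsilon^2.\qquad∎$$

## Appendix B Proofs for the Square-Root Law

Under MASS, the coefficients in (3) are scalars, and $z=V^\top w$. After multiplication by $V$, the sampler consists of $n$ independent copies of the scalar chain
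$$\hat u_1=\varsigma_1\xi_0,\qquad \hat u_{i+1}=\Phi_i(\hat u_i)+d_i\xi_i,\qquad \Phi_i(u)=\theta_iu+(1-\theta_i)m_{\varsigma_i}(u),$$
where $m_\varsigma(u)=\mathbb E[w\mid w+\varsigma\xi=u]$. From here on, $w$ is one innovation and $\hat w=\hat u_{N+1}$ is one output. The sample $\hat x$ is $P^{1/2}$ applied to $n$ independent copies of $\hat w$. Since $P^{1/2}\mathbf 1=\sqrt{p_0}\,\mathbf 1$,
$$\|\mathbb E\hat x\|=\sqrt{np_0}\,|\mathbb E\hat w|,\qquad \mathbb E\|\hat x-\mathbb E\hat x\|^2=\operatorname{Var}\hat w.\tag{4}$$
By reflection, we may assume that $\phi''$ is nonincreasing.

**Lemma 2 (Convex denoiser).** The functions $m_\varsigma(u)$ and $m_\varsigma''(u)$ are continuous in $(u,\varsigma)\in\mathbb R\times(0,\infty)$, and
$$\frac1{1+\beta\varsigma^2}\le m_\varsigma'=\frac{\operatorname{Var}(w\mid u)}{\varsigma^2}\le\frac1{1+\alpha\varsigma^2},\qquad 0<m_\varsigma''\le\frac{2}{\alpha^{3/2}\varsigma^4}.$$

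**Lemma 3 (Propagation along the grid).** Let $U_i(u)=\mathbb E[\hat w\mid\hat u_i=u]$.

(i) Each $U_i$ is convex and 1-Lipschitz.

(ii) For $S,T\ge1$ there is $c_1=c_1(\phi,S,T)>0$ such that $U_i''(u)\ge c_1$ whenever $\varsigma_i\in[1/S,2S]$ and $|u|\le T$.

(iii) The output $\hat w$ is an $\alpha^{-1/2}$-Lipschitz function of $(\xi_0,\dots,\xi_N)$. If no $\varsigma_i$ lies in $[1/S,S]$, its Lipschitz constant is at most $(3+\alpha^{-1})/S$.

**Proof of Theorem 1.**

*Part (a).* Take independent $w,\xi,\xi'$. For $1\le i\le N$, define
$$u=w+\varsigma_i\xi,\qquad e=w-m_{\varsigma_i}(u),\qquad u^-=\Phi_i(u)+d_i\xi',\qquad u^+=u^-+(1-\theta_i)e.\tag{5}$$
For $i=0$, use $\theta_0=0$, $e=w$ and $u^-=\varsigma_1\xi'$. In all cases $\mathbb E[e\mid u^-]=0$. Also, $u^+$ has the law of $w+\varsigma_{i+1}\xi$, because $u^+=w+\theta_i\varsigma_i\xi+d_i\xi'$ for $i\ge1$. Jensen's inequality gives
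$$G_i:=\mathbb EU_{i+1}(u^+)-\mathbb EU_{i+1}(u^-)\ge0.$$
The second expectation equals $\mathbb EU_i(w+\varsigma_i\xi)$ for $i\ge1$, and $\mathbb E\hat w$ for $i=0$. Since $U_{N+1}$ is the identity, the sum telescopes:
$$-\mathbb E\hat w=\sum_{i=0}^NG_i.$$

Let $I$ be the set of $i$ with $\varsigma_{i+1}\in[1/S,2S]$. For $i\in I$, Lemma 2 gives $\mathbb Ee^2\ge1/(\beta+S^2)$. Moreover, $\mathbb Ee^4\le16\,\mathbb Ew^4$, and the second moments of $u^\pm$ are bounded in terms of $S$. By the Chebyshev and Cauchy–Schwarz inequalities, there is $T=T(\phi,S)$ such that the event $\{|u^-|,|u^+|\le T\}$ carries at least half of $\mathbb Ee^2$.

Expand $U_{i+1}$ around $u^-$. The linear term has mean zero. The remainder is nonnegative, and it is at least $\frac{c_1}2(1-\theta_i)^2e^2$ on this event. Hence $G_i\ge c_2(1-\theta_i)^2$, with $c_2=c_2(\phi,S)>0$.

The steps in $I$ are consecutive. They start at $i=0$ or at a noise level above $2S$, and by hypothesis they end at a level at most $S$. Therefore
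$$\sum_{i\in I}(1-\theta_i)\ge1-\prod_{i\in I}\theta_i\ge\tfrac12.$$
Since $|I|\le N$, Cauchy–Schwarz gives $-\mathbb E\hat w\ge c_2/(4N)$. Now apply (4).

*Part (b).* For a random variable $D\ge0$, Cauchy–Schwarz gives
$$\mathbb E\min\{1,D\}\ge\mathbb E\frac D{1+D}\ge\frac{(\mathbb ED)^2}{\mathbb ED+\mathbb ED^2}.\tag{6}$$
First let $D$ be the distance between two independent data samples. Then $\mathbb ED^2=2$. Its fourth moment is bounded, because $\mathbb E\|x_0\|^4\le\sum_kp_k\mathbb Ez_k^4\le\max\{3,\mathbb Ew^4\}$. Hölder's inequality bounds $\mathbb ED$ below. By (6) and the triangle inequality, the data law is at $\mathcal W$-distance at least $c_0=c_0(\phi)>0$ from every point mass.

Fix $S=2(3+\alpha^{-1})/c_0$. If no $\varsigma_i$ lies in $[1/S,S]$, then Lemma 3(iii), the Gaussian Poincaré inequality and (4) give $\mathbb E\|\hat x-\mathbb E\hat x\|\le c_0/2$. Hence $\mathcal W\ge c_0/2$.

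Otherwise, part (a) gives $M:=\|\mathbb E\hat x\|\ge c_S$. Under any coupling, $D=\|\hat x-x_0\|$ has $\mathbb ED\ge M$ and $\mathbb ED^2\le M^2+(1+\alpha^{-1/2})^2$. Then (6) bounds $\mathcal W$ below by a constant.

*Part (c).* Let $\delta\in(0,1)$ and $N=\lceil\delta^{-5}\sqrt{np_0}\rceil$, and note that $np_0\ge1$. Use $r_{t_i}=ih$ with $h=1/(\delta^2N)$.

For $\chi=2$, the variable $u$ in (5) equals $u^+$ plus noise independent of $(w,u^+)$. Hence $\mathbb E[m_{\varsigma_{i+1}}(u^+)\mid u]=m_{\varsigma_i}(u)$, where $m_{\varsigma_0}=0$. Since $(1-\theta_i)\varsigma_{i+1}^{-2}=h$, Taylor's theorem and Lemma 2 give, for $0\le i<N$,
$$\big|\mathbb E[m_{\varsigma_{i+1}}(u^-)\mid u]-m_{\varsigma_i}(u)\big|\le\alpha^{-5/2}h^2.$$
The transition from $u$ to $u^-$ is that of the sampler, and $\hat w=m_{\varsigma_N}(\hat u_N)$. Summing gives $\sqrt{np_0}\,|\mathbb E\hat w|\le\alpha^{-5/2}\delta$.

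Lemma 1 in dimension one provides a coupling with $\mathbb E\min\{1,|\hat w-w|\}\le2\delta$. Lemma 3(iii) and Gaussian concentration bound $\mathbb E\hat w^4$, so Cauchy–Schwarz gives $\mathbb E(\hat w-w)^2\le C\sqrt\delta$. Using this coupling independently at each node,
$$\mathbb E\|\hat x-x_0\|^2=np_0(\mathbb E\hat w)^2+\operatorname{Var}(\hat w-w)\le C'\sqrt\delta.$$
Choose $\delta$ small in terms of $\epsilon$. ∎

**Proof of Corollary 1.** Use $N=\lceil\delta^{-4}\rceil$ and $r_{t_i}=i/(\delta^2N)$.

With $m^{\rm lin}$, the output is $\mathcal N(0,v_\delta P)$, where $v_\delta$ does not depend on $n$. Lemma 1 for a scalar Gaussian shows that $v_\delta\to1$ as $\delta\to0$. The path eigenvectors have entries of size at most $\sqrt{2/n}$, so Lindeberg's theorem makes $(z_0,\dots,z_{K-1})$ asymptotically standard Gaussian for each fixed $K$. The remaining power is at most $1/(2K)$. Hence $\limsup_n\mathcal W\le|1-\sqrt{v_\delta}|$.

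With $m$, Theorem 1(a) gives $\|\mathbb E\hat x\|\to\infty$. Both $x_0$ and $\hat x-\mathbb E\hat x$ have bounded second moments, so $\mathcal W\to1$. ∎

## Appendix C Proofs for the Trade-off

Write $D=K_\epsilon+n/\rho$ and $\mathcal C=n^{-\eta}D/32$.

**Lemma 4 (Splitting the frequencies).** If $D\ge4$ and the spread is at most $\rho$, there are a time $t^*$ and a partition $\mathcal H\cup\mathcal G$ of the frequencies such that
$$\max_{k\in\mathcal H}s_{t^*,k}\le n^{-\eta},\qquad p_{\mathcal H}:=\sum_{k\in\mathcal H}p_k\ge\frac{\epsilon^2}2,\qquad \frac12\sum_{k\in\mathcal G}\log(1+s_{t^*,k})\ge\mathcal C.$$

Let $\Gamma$ be the standard Gaussian law on $\mathbb R^{\mathcal G}$. For a query $(t,y)$, let $Q$ be the posterior of $z_{\mathcal G}$ under the prior $\Gamma$. Put $\ell=dQ/d\Gamma$ and $J(t,y)=\mathrm{KL}(Q\|\Gamma)$.

**Lemma 5 (Information in a query).**

(i) For $|\vartheta|\le1/2$, we have $\mathbb E_\Gamma\ell^{1+\vartheta}\le\exp(\vartheta J+2\vartheta^2J)$.

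(ii) For every data law and every $t\le t^*$, we have $\mathbb P(J(t,y_t)<\mathcal C/8)\le e^{-\mathcal C/8}$.

**Proof of Theorem 2(a).** Suppose that $N<\lfloor n^{-\eta}\sqrt D\rfloor$. Then $D\ge n^{2\eta}$, so $n^\eta/32\le\mathcal C\le n$. We construct data that are far from Gaussian on $\mathcal H$, and an accurate denoiser that almost always answers the sampler with $m^{\rm lin}$. All estimates are for large $n$, with constants depending only on $\eta$ and $A$.

*The data.* Put $\zeta=n^{-2A-4}$. Let $\mu$ be the Gauss–Hermite law with $n_\mu$ atoms, where $(2n_\mu-1)\eta/2>2A+5$. It matches the standard Gaussian moments through order $2n_\mu-1$. All its even moments are at most the Gaussian ones, so $\int e^{|z|}d\mu\le2e^{1/2}$.

The scalar posterior mean is smooth near the origin as a function of $(\sqrt s\,y,\sqrt s)$. Its Taylor coefficients of total degree $j$ involve prior moments only up to order $j+1$. For $s\le n^{-\eta}$ and $|y|\le\log n$, the posterior means under $\mu$ and under $\mathcal N(0,1)$ therefore differ by
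$$O\big((n^{-\eta/2}\log n)^{2n_\mu-1}\big)\le\frac{\zeta}{2\sqrt n}.\tag{7}$$

Draw $R$ uniformly from $[\mathcal C/32,\mathcal C/16]$, put $M=\lceil e^R\rceil$, and draw codewords $g^{(1)},\dots,g^{(M)}$ independently from $\Gamma$. Let $\pi^\circ$ be the product of $\mu^{\otimes\mathcal H}$ and the uniform law on the codewords, and let $m^\circ$ be its posterior mean. Call the code *good* if:

- all codewords have norm at most $3\sqrt n$;
- the mean $\bar z$ and second-moment matrix $\Sigma$ of $\pi^\circ$ satisfy $\|\bar z\|,\|\Sigma-I\|\le\zeta/2$;
- $\mathbb E_{\pi^\circ}e^{|z_k|}\le7$ for all $k$.

Each norm bound fails with probability at most $e^{-2n}$. The other conditions follow from Chebyshev's inequality, since $M$ is superpolynomial in $n$. Thus the code is good with probability $1-o(1)$.

For a good code, let $\pi^\bullet$ be the Gaussian law with mean $-(1-\zeta)\bar z/\zeta$ and second-moment matrix $I+(1-\zeta)(I-\Sigma)/\zeta$. Its mean has norm at most $1/2$, and its covariance lies between $I/4$ and $3I/2$. Hence $\mathbb E_{\pi^\bullet}e^{|z_k|}\le2e^{5/4}<7$. The law
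$$\pi=(1-\zeta)\pi^\circ+\zeta\pi^\bullet$$
is centered with identity covariance, so it is an admissible law for $z$.

*The denoiser.* Put $Z(t,y)=M^{-1}\sum_j\ell(g^{(j)})$. By Bayes' rule, $Z$ is the likelihood ratio of $y_{\mathcal G}$ under $\pi^\circ$ against Gaussian data. Call $(t,y)$ *exceptional* if one of the following holds:

1. $Z\le\zeta$;
2. $t\ge t^*$ and $\max_{k\in\mathcal H}|y_k|>\log n$;
3. $t<t^*$ and $J<\mathcal C/8$.

At each time, the first event has $\pi^\circ$-probability at most $\zeta$. The others have superpolynomially small probability, by a Gaussian tail bound and Lemma 5(ii).

Define $F=m^{\rm lin}$ if the query is exceptional or $\|m^\circ-m^{\rm lin}\|\le\zeta$, and $F=m^\circ$ otherwise. For a good code, $\|m^\circ\|\le C\sqrt n$, and always $\|m^{\rm lin}(y_t)\|\le\|z\|+\|\xi\|$. The MMSE under $\pi$ is at least $1-\zeta$ times that under $\pi^\circ$. Together with Cauchy–Schwarz on the exceptional set, this gives
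$$\mathbb E_\pi\|F-m\|^2\le\mathbb E_{\pi^\circ}\|F-m^\circ\|^2+\zeta\,\mathbb E_{\pi^\bullet}\|F-z\|^2\le\zeta^2+Cn\sqrt\zeta\le n^{-A}.$$
Thus $F$ is an admissible denoiser for $\pi$.

*A fixed query.* Fix $(t,y)$, and put $\vartheta=\mathcal C^{-1/2}$ and $W=\sqrt{\mathcal C}\log^2n$. The number $J$ does not depend on the code, so $\mathbb P(|J-R|<W)\le64W/\mathcal C$. We show that, for every other value of $R$, we have $F=m^{\rm lin}$ at this query except with superpolynomially small probability.

Suppose that $J\ge R+W$. Subadditivity of $x^{1-\vartheta}$, Lemma 5(i) and $R+W\le\mathcal C$ give
$$\mathbb EZ^{1-\vartheta}\le M^\vartheta\,\mathbb E_\Gamma\ell^{1-\vartheta}\le2e^{\vartheta R-(\vartheta-2\vartheta^2)(R+W)}\le2e^{2-\log^2n}.$$
By Markov's inequality, $Z\le\zeta$ with the required probability.

Suppose that $J\le R-W$. Then $J<\mathcal C/8$, so the query is exceptional unless $t\ge t^*$ and $|y_k|\le\log n$ on $\mathcal H$. In that case, (7) bounds the $\mathcal H$-part of $m^\circ-m^{\rm lin}$ by $\zeta/2$. Its $\mathcal G$-part is $\Xi/Z$, where
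$$\Xi_k=\frac1M\sum_j\ell(g^{(j)})\big(g_k^{(j)}-m^{\rm lin}_k\big).$$
The summands are independent and centered, since $m_k^{\rm lin}$ is the mean of $g_k$ under $Q$. For such variables, $\mathbb E|\sum_jX_j|^r\le2\sum_j\mathbb E|X_j|^r$ when $1\le r\le2$ [24]. Under $Q$, each coordinate is Gaussian with variance at most one. Cauchy–Schwarz and Lemma 5(i) therefore give
$$\mathbb E|\Xi_k|^{1+\vartheta}\le2M^{-\vartheta}\,\mathbb E_Q\big[\ell^\vartheta|g_k-m_k^{\rm lin}|^{1+\vartheta}\big]\le4M^{-\vartheta}\big(\mathbb E_\Gamma\ell^{1+2\vartheta}\big)^{1/2}\le4e^{4-\log^2n}.$$
Thus $\|\Xi\|\le\zeta^2/2$ with the required probability. Then either $Z\le\zeta$ or $\|m^\circ-m^{\rm lin}\|\le\zeta$, and in both cases $F=m^{\rm lin}$.

*Adaptive queries.* Run the sampler with $m^{\rm lin}$, the exact denoiser for standard Gaussian $z$. Its queries are independent of the code. With the same internal randomness, the run with $F$ differs only if $F\ne m^{\rm lin}$ at one of those queries. This has probability at most
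$$64NW/\mathcal C+o(1)=O(n^{-\eta/2}\log^2n)+o(1)=o(1).$$
By averaging, we can fix a good code for which the two outputs agree with probability $1-o(1)$.

Put $\Delta(u)=\min\{1,\operatorname{dist}(u,\operatorname{supp}\mu)\}$ and $\delta_0=\mathbb E\Delta(\xi_1)>0$. The function
$$\Psi(x)=\Big(\sum_{k\in\mathcal H}p_k\,\Delta\big(v_k^\top x/\sqrt{p_k}\big)^2\Big)^{1/2}$$
is 1-Lipschitz with values in $[0,\sqrt{p_{\mathcal H}}]\subseteq[0,1]$. Its expectations under two laws therefore differ by at most their $\mathcal W$-distance.

For Gaussian data, Jensen's inequality gives $\mathbb E\Psi\ge\delta_0\sqrt{p_{\mathcal H}}$. For $\pi$, we have $\mathbb E\Psi\le\zeta\sqrt{p_{\mathcal H}}$. For the two outputs, the expectations differ by $o(1)\sqrt{p_{\mathcal H}}$. One of the two sampling errors is thus at least $(\delta_0/2-o(1))\epsilon/\sqrt2>\delta_0\epsilon/4$. Take $c=\delta_0/4$. ∎

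**Proof of Theorem 2(b).** We use the following case of [16, Theorem 1.1], obtained by covering the support with one ball and setting the trade-off parameter to $d^{-1/2}$.

> Let $X\in\mathbb R^n$ satisfy $\mathbb E\|X\|^2\le n$ and $\|X\|\le R_0$. Let $\delta,\epsilon\in(0,1)$ and $d=\min\{n,\max\{1,R_0^2/\delta\}\}$. Suppose that, for all $v\ge\delta$, the score of $X+\sqrt v\,\xi$ is available with mean squared error at most $\epsilon_{\rm sc}^2/v$. Then $2\sqrt d\,\Lambda^6$ score queries suffice to sample $X+\sqrt\delta\,\xi$ within total variation $\epsilon+\epsilon_{\rm sc}d^{1/4}\Lambda^3$, where $\Lambda=O(\log(2n/\delta\epsilon))$.

We may assume $\rho\le n$, since replacing a larger $\rho$ by $n$ changes $D$ by at most a factor of two. Let $K=K_\epsilon$. Use $s_{t,k}=r_t$ for $k<K$ and $s_{t,k}=r_t/\rho$ otherwise. Then (1) is an isotropic observation of
$$X=\tfrac12\big(z_{<K},\,z_{\ge K}/\sqrt\rho\big).$$

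The event $E=\{\max_k|z_k|\le(2A+9)\log n\}$ fails with probability at most $7n^{-2A-8}$. Let $m^E$ be the posterior mean for the data conditioned on $E$. Since $m$ has no larger mean squared error than $m^E$ on the full data,
$$\mathbb E\big[\|m-m^E\|^2;E\big]\le\mathbb E\big[\|z-m^E\|^2;E^c\big]\le n^{-A}.$$
So $F$ is $O(n^{-A})$-accurate for the conditioned law. Under that law, $\mathbb E\|X\|^2\le n$ and $\|X\|^2=O(D\log^2n)$.

Apply the quoted theorem with $\delta=\epsilon^2/4$. Tweedie's formula gives $\epsilon_{\rm sc}^2=O(n^{-A}/\delta)$. The total variation error is then $\epsilon+o(1)$, and the number of evaluations is $O(\sqrt D\log^7n)$.

Multiply the first $K$ output coordinates by $2\sqrt{p_k}$, set the others to zero, and apply $V$. Smoothing and truncation each contribute at most $\epsilon^2$ in mean square. Hence $\mathcal W\le(1+\sqrt2)\epsilon+o(1)\le3\epsilon$. ∎

## Appendix D Proofs of the Lemmas

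**Proof of Lemma 1.** Put $h_i=s_{t_{i+1}}-s_{t_i}$, $Y_0=0$ and $Y_{i+1}=Y_i+h_iz+\sqrt{h_i}\,\xi_i$, coordinatewise. Then $Y_i$ is sufficient for $z$ given $Y_1,\dots,Y_i$, and $Y_i/\sqrt{s_{t_i}}$ is an observation of the form (1). In the variable $s_{t_i}\hat u_i$, DDPM follows the same recursion with $z$ replaced by the denoiser output $F_i$, where $F_0=0$. The chain rule gives the divergence between the two path laws:
$$\mathrm{KL}=\sum_{i<N}\Big[\frac12\sum_kh_{i,k}\,\mathbb E(z_k-F_{i,k})^2-I(z;Y_{i+1}\mid Y_i)\Big].$$

Let $e_{i,k}$ be the MMSE of $z_k$ given $Y_i$. The I-MMSE identity [22], applied conditionally on $Y_i$, expresses the mutual information as half the integral of the $h_i$-weighted MMSE along the SNR segment. The MMSE decreases along this segment, so $I(z;Y_{i+1}\mid Y_i)\ge\frac12\sum_kh_{i,k}e_{i+1,k}$. Since $e_{i,k}$ decreases from $e_{0,k}=1$,
$$\mathrm{KL}\le\frac12\sum_{i,k}h_{i,k}(e_{i,k}-e_{i+1,k})+\frac{b\omega}2\le\frac b2\Big(\frac1N+\omega\Big).$$
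Applying the final denoiser to the true $Y_N$ estimates $x_0$ with mean squared error at most $\mathcal B_{t_N}+\omega$. Pinsker's inequality and the triangle inequality finish the proof. ∎

**Proof of Lemma 2.** The posterior has density $e^{-\psi}$ with $\psi''=\phi''+\varsigma^{-2}$. Let $m$ be its mean and $\kappa_2,\kappa_3$ its central moments. Differentiation under the integral gives $m'_\varsigma=\kappa_2/\varsigma^2$, $m''_\varsigma=\kappa_3/\varsigma^4$ and the continuity claims.

The Cramér–Rao inequality gives $\kappa_2\ge1/\sup\psi''$. The Brascamp–Lieb inequality $\operatorname{Var}f\le\mathbb E(f')^2/\inf\psi''$ [23] gives $\kappa_2\le1/\inf\psi''$. Applied to $f=(w-m)^2$, it also gives
$$\kappa_3=\operatorname{Cov}\big((w-m)^2,w\big)\le2\kappa_2/\sqrt\alpha\le2\alpha^{-3/2}.$$

For positivity, put $H(a)=\psi(m+a)-\psi(m-a)$ for $a\ge0$. Then $H(0)=0$ and $H''(a)=\phi''(m+a)-\phi''(m-a)\le0$. Since $\phi''$ is nonconstant, $H(a)\to-\infty$.

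The function $G(a)=e^{-\psi(m+a)}-e^{-\psi(m-a)}$ has the sign of $-H$, and $\int_0^\infty aG(a)\,da=0$. So $H$ is positive somewhere. By concavity, it is positive on an interval $(0,a_0)$ and negative beyond it. Hence
$$\kappa_3=\int_0^\infty a(a^2-a_0^2)\,G(a)\,da>0.\qquad∎$$

**Proof of Lemma 3.** Since $1\le\chi\le2$, we have $\theta_i\varsigma_i\le\varsigma_{i+1}$, $\theta_i\varsigma_i^2\ge\varsigma_{i+1}^2$ and $d_i^2\le\varsigma_i^2-\varsigma_{i+1}^2$. Lemma 2 gives
$$\frac{1+\beta\varsigma_{i+1}^2}{1+\beta\varsigma_i^2}\le\Phi_i'\le\frac{\alpha^{-1}+\theta_i\varsigma_i^2}{\alpha^{-1}+\varsigma_i^2}\le1.\tag{8}$$

(i) Each $\Phi_i$ is increasing, convex and 1-Lipschitz. These properties pass backward through $U_i(u)=\mathbb EU_{i+1}(\Phi_i(u)+d_i\xi)$.

(ii) Differentiating this recursion twice and iterating gives
$$U_i''(u)=\sum_{l=i}^N(1-\theta_l)\,\mathbb E\Big[m''_{\varsigma_l}(\hat u_l)\,U'_{l+1}(\hat u_{l+1})\prod_{j=i}^{l-1}\Phi_j'(\hat u_j)^2\,\Big|\,\hat u_i=u\Big].$$
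The lower bound in (8) telescopes, so the factors following $m''_{\varsigma_l}$ have product at least $(1+4\beta S^2)^{-3}$.

Keep only the indices $l$ with $\varsigma_l\ge\varsigma_i/2$. Their weights satisfy $\sum(1-\theta_l)\ge1-\prod\theta_l\ge1/2$. For each such $l$,
$$\sum_{j=i}^{l-1}(1-\theta_j)\le\log4,\qquad\sum_{j=i}^{l-1}d_j^2\le4S^2.$$
Together with $|\Phi_j(u)|\le|u|+(1-\theta_j)|m_{\varsigma_j}(0)|$ and Minkowski's inequality, these bounds give
$$\mathbb E[\hat u_l^2\mid\hat u_i=u]^{1/2}\le\sqrt{T^2+4S^2}+\log4\cdot\max_{\varsigma\in[1/(2S),2S]}|m_\varsigma(0)|.$$
With probability at least $3/4$, the pair $(\hat u_l,\varsigma_l)$ therefore lies in a compact set determined by $\phi,S,T$. On that set, $m''$ has a positive minimum.

(iii) Let $\Lambda_i$ be the Lipschitz constant of $\hat u_i$ as a function of the noise variables, so that $\Lambda_1=\varsigma_1$. If $\Lambda_i^2\le\alpha^{-1}+\varsigma_i^2$, then (8) and Cauchy–Schwarz give
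$$\Lambda_{i+1}^2\le\frac{(\alpha^{-1}+\theta_i\varsigma_i^2)^2}{\alpha^{-1}+\varsigma_i^2}+d_i^2\le\alpha^{-1}+\varsigma_{i+1}^2.$$
This proves the first claim. If a step jumps from $\varsigma_i>S$ to $\varsigma_{i+1}<1/S$, the middle expression gives $\Lambda_{i+1}\le(\alpha^{-1}+2)/S$. If instead $\varsigma_1<1/S$, then $\Lambda_1<1/S$. In either case, the later steps add at most $1/S$, because $\Phi_j'\le1$ and their noise variances sum to at most $S^{-2}$. ∎

**Proof of Lemma 4.** Let $T_k$ be the time at which $s_{t,k}=n^{-\eta}$. Let $t^*$ be the first time at which $\mathcal L=\{k:T_k\le t^*\}$ has power greater than $\epsilon^2$. The set $\{k:T_k<t^*\}$ has power at most $\epsilon^2$, so at least $K_\epsilon\ge1$ frequencies have $s_{t^*,k}\ge n^{-\eta}$. By the spread bound, all frequencies have $s_{t^*,k}\ge n^{-\eta}/\rho$.

The weights $e_k=\min\{s_{t^*,k},n^{-\eta}\}$ therefore sum to at least $n^{-\eta}D/2$. Split $\mathcal L$ greedily into two parts whose weights differ by at most $n^{-\eta}$, and let $\mathcal H$ be the part with more power. Its complement $\mathcal G$ among all frequencies has weight at least $\frac12n^{-\eta}(D/2-1)\ge n^{-\eta}D/8$. Finally, $\log(1+s_{t^*,k})\ge e_k/2$. ∎

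**Proof of Lemma 5.** Put $f_k=s_{t,k}/(1+s_{t,k})$ and $\bar m_k=m_k^{\rm lin}$. Sums run over $\mathcal G$. The law $Q$ is the product of the laws $\mathcal N(\bar m_k,1-f_k)$, and
$$2J=\sum_k\big[\bar m_k^2-f_k-\log(1-f_k)\big]\ge\sum_k\big[\bar m_k^2+f_k^2/2\big].$$

(i) Under $Q$, with independent standard Gaussians $\xi_k$,
$$\log\ell=J+\sum_k\Big[\bar m_k\sqrt{1-f_k}\,\xi_k-\frac{f_k}2(\xi_k^2-1)\Big].$$
The log-moment generating function of the $k$th summand is
$$\frac{\vartheta^2\bar m_k^2(1-f_k)}{2(1+\vartheta f_k)}+\frac{\vartheta f_k-\log(1+\vartheta f_k)}2\le\vartheta^2\big(\bar m_k^2+f_k^2/2\big).$$
Sum over $k$ and use $\mathbb E_\Gamma\ell^{1+\vartheta}=\mathbb E_Q\ell^\vartheta$.

(ii) We have $\bar m_k^2=f_k(1-f_k)y_k^2$. Given $z$, the $y_k$ are independent Gaussians of unit variance, so
$$\mathbb E\big[e^{-\bar m_k^2/2}\mid z\big]\le\big(1+f_k(1-f_k)\big)^{-1/2}.$$
The inequalities $\log(1+x)\ge x/2$ on $[0,1]$ and $-\log(1-f)\ge f+f^2/2$ imply
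$$-f-\log(1-f)+\log\big(1+f(1-f)\big)\ge-\tfrac14\log(1-f).$$
Hence $\mathbb Ee^{-J}\le\exp\big(-\frac18\sum_k\log(1+s_{t,k})\big)\le e^{-\mathcal C/4}$ for $t\le t^*$. Markov's inequality gives the claim. ∎
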